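# Allocating from Learned Submodular Valuations: The Optimal Exponent for Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Hosseini et al. (2024) allocate items by fitting an Extended Deep Submodular Function (EDSF) to each user's valuation and then maximizing the fitted welfare. We determine how efficient any scheme of this kind can be. For $n$ users with monotone submodular valuations, the best worst-case efficiency is $n^{-1/3+o(1)}$. With $r$ rounds of fitting, it is $n^{-1/(2r+1)+o(1)}$ for every fixed $r$, and the best factor for estimating the optimal welfare is $n^{1/(2r)-o(1)}$. A single two-layer network per user and round, computed from value queries, attains these exponents. No model of subexponential size improves on them, however it is trained, even when all valuations are matroid rank functions. The main tool is a new family of EDSFs that are submodular. They can lower the value of exponentially many sets by a factor $a$ when the sets have density almost $1/a$. The matroids of Balcan and Harvey do this at density about $1/a^2$.

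## 1 Introduction

Submodular functions are the standard model of diminishing returns in economics. A valuation on $m$ items has $2^m$ values, so an allocator usually works with a compact model of it. Deep Submodular Functions (DSFs) are one such model (Dolhansky & Bilmes, 2016; Bilmes & Bai, 2017). Hosseini et al. (2024) showed that minima of DSFs, called EDSFs, represent every monotone set function. They proposed to learn one EDSF per user and to maximize the sum by gradient ascent.

Their work leaves two questions. First, their representation has $2^m$ components, while small networks were enough in their experiments. Is exponential size needed to find a good allocation? Second, gradient ascent performed about as well as the continuous greedy algorithm, which guarantees efficiency $1-1/e$ (Vondrák, 2008). Can optimizing learned models have a similar guarantee?

In this paper, we answer both questions for all architectures and training methods. Unless the models have exponential size, the best worst-case efficiency with $n$ users is $n^{-1/3+o(1)}$. If they are fitted in $r$ rounds, each using the results of the earlier ones, the exponent is exactly $1/(2r+1)$. It is attained when each user reports just one gradient of the kind used by continuous greedy.

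Section 2 gives the definitions. Section 3 states the main theorem and proves its algorithmic half. Section 4 constructs the new submodular EDSFs, and Section 5 uses them to prove the lower bound.

### 1.1 Related Works

Dobzinski, Nisan & Oren (2014) introduced welfare maximization with few rounds of communication. For subadditive users they gave a one-round $\tilde O(m^{1/3})$-approximation and an $r$-round $\tilde O(r\,m^{1/(r+1)})$-approximation. They proved a one-round lower bound of $m^{1/4-\varepsilon}$ for XOS valuations, which are maxima of modular functions. They singled out the submodular and gross substitutes cases as their main open question. Assadi (2017), building on Alon et al. (2015), proved an $r$-round lower bound of about $m^{1/(2r+1)}$ for estimating welfare, again for XOS valuations. Braverman, Mao & Weinberg (2018) showed that estimating can be harder than allocating.

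The valuations in these lower bounds are not submodular. Dobzinski, Ron & Vondrák (2022) obtained a polynomial one-round lower bound for matroid rank functions; see also Qiu (2026) on one-round lower bounds. We know of no earlier tight exponent in $n$ for submodular users.

Our hard market follows the design of Dobzinski, Nisan & Oren and of Assadi, and our round elimination follows Alon et al. and Assadi. The new part of the lower bound is Section 4, whose closest predecessor is the construction of Balcan & Harvey (2018). Like theirs, it assigns ranks by inclusion–exclusion, an idea also found in Hrushovski (1993). We also prescribe the ranks of intersections of many low-value sets. To control them, we discard long terms and replace crowded families by their cores, as in the approximation method of Razborov (1985). The notion of a spread family is adapted from Alweiss et al. (2021).

## 2 Background

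Let $S$ be a set of $m$ items, and write $f(j\mid X)=f(X\cup\{j\})-f(X)$.

**Definition 2.1 (Valuation).** A valuation is a function $f:2^S\to\mathbb R^+$ with $f(\emptyset)=0$ that is monotone and submodular, meaning $f(X\cup X')+f(X\cap X')\le f(X)+f(X')$. It is a *matroid rank function* if it is also integer-valued and $f(X)\le |X|$.

**Definition 2.2 (DSF and EDSF).** A DSF is obtained from non-negative modular functions by repeatedly taking non-negative linear combinations and applying normalized non-decreasing concave functions. An EDSF is a minimum of finitely many DSFs, called its components.

**Definition 2.3 (Submodular Welfare Maximization).** Given valuations $f_1,\dots,f_n$, the welfare of disjoint bundles $X_1,\dots,X_n\subseteq S$ is $\sum_i f_i(X_i)$. Its maximum is denoted by $\mathrm{OPT}$.

**Definition 2.4 (Multilinear Extension).** For $y\in[0,1]^S$, let $R(y)$ contain each item $j$ independently with probability $y_j$. We put
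$$F(y)=\mathbb E\, f(R(y)),\qquad g_j(y)=\mathbb E\, f(j\mid R(y)).$$

The numbers $g_j(y)=(1-y_j)\,\partial_jF(y)$ are the weights used by continuous greedy. We need three standard facts.

**Lemma 2.5.** *For every valuation $f$ and every $y\in[0,1]^S$:*

1. *$f(X)\le F(y)+\sum_{j\in X}g_j(y)$ for all $X\subseteq S$.*
2. *$\sum_j z_j\,g_j(y)\le F(z)$ whenever $0\le z\le y$.*
3. *$F(\lambda y)\ge\lambda F(y)$ for all $\lambda\in[0,1]$.*

*Proof.* For the first claim, average $f(X)\le f(R)+\sum_{j\in X}f(j\mid R)$ over $R=R(y)$. For the others, number the items and write
$$F(z)=\sum_j z_j\,\mathbb E\, f\big(j\mid R(z)\cap\{1,\dots,j-1\}\big).$$
The $j$-th expectation is non-increasing in $z$, and it is at least $g_j(y)$ when $z\le y$. ∎

## 3 Allocation from Learned Valuations

### 3.1 Protocol Definition

**Definition 3.1 (Protocol).** In each of $r$ rounds, all users simultaneously broadcast a message. A message may depend on the sender's valuation, on the earlier rounds and on shared randomness. A center then computes an output from the messages and the randomness.

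The protocol has *efficiency* $\eta$ if, for all valuations, it outputs an allocation of expected welfare at least $\eta\cdot\mathrm{OPT}$. It *estimates welfare within a factor* $\kappa$ if, for all valuations, it outputs a number in $[\mathrm{OPT},\kappa\cdot\mathrm{OPT}]$ with probability at least $2/3$.

Learning one network per user and allocating from the networks is a one-round protocol whose messages are the trained networks. Our main result is the following.

**Theorem 3.2.** *Fix $r\ge1$.*

1. *For all $n$ and $m$, there is an $r$-round protocol with efficiency*
$$\frac1{(2r+1)\lceil n^{1/(2r+1)}\rceil},$$
*and one that estimates welfare within a factor $2r\lceil n^{1/(2r)}\rceil$. Each message is a two-layer DSF with $m+1$ parameters. At the cost of a factor $2$, both protocols run in polynomial time with value queries, and each message consists of $f_i(S)$ and $O(m\log(nm))$ bits.*

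2. *For every $\varepsilon>0$ there are $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $m\ge n^C$, and allow messages of $2^{m/n^C}$ bits. Then no $r$-round protocol has efficiency $n^{-1/(2r+1)+\varepsilon}$, and none estimates welfare within a factor $n^{1/(2r)-\varepsilon}$. This holds even if all valuations are matroid rank functions.*

We prove the first part now and the second in Sections 4 and 5.

### 3.2 One Gradient per Round

Let $a=\lceil n^{1/(2r+1)}\rceil$, and add users with zero valuations until there are $a^{2r+1}$ users. Each item keeps a list of candidates, which initially contains everyone. After $t$ rounds each list has length $\Delta_t=a^{2(r-t)+1}$. We put $x^t_{ij}=1/\Delta_t$ if user $i$ is then on the list of item $j$, and $x^t_{ij}=0$ otherwise.

**Algorithm 1 (Gradient Elimination).**

1. For $t=0,\dots,r-1$:
   - Each user $i$ reports $F_i(ax_i^t)$ and the vector $g_i^t$ given by Definition 2.4 for $f_i$ at the point $ax_i^t$.
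   - Each item $j$ keeps the $\Delta_{t+1}$ candidates with the largest $g^t_{ij}$.
2. Choose $t=0$ with probability $1/(2r+1)$, and each $t\in\{1,\dots,r\}$ with probability $2/(2r+1)$.
3. Independently give each item $j$ to user $i$ with probability $x^t_{ij}$.

A report describes the DSF $X\mapsto F_i(ax_i^t)\min\{1,|X|\}+\sum_{j\in X}g^t_{ij}$, which dominates $f_i$.

*Proof of Theorem 3.2, part 1.* Define
$$W_t=\sum_iF_i(x_i^t),\qquad V_t=\sum_i\Big(F_i(ax_i^t)+\langle g_i^t,x_i^{t+1}\rangle\Big).$$
We have $x^{t+1}/a\le ax^t$. Lemma 2.5 therefore gives $\langle g_i^t,x_i^{t+1}\rangle\le aF_i(x_i^{t+1}/a)\le aF_i(x_i^{t+1})$. It also gives $F_i(ax_i^t)\le aF_i(x_i^t)$. Hence
$$V_t\le a(W_t+W_{t+1}).\tag{1}$$

Let $O_1,O_2,\dots$ be an optimal allocation. For $t<r$, let $O_i^t$ contain the items of $O_i$ that drop user $i$ in step $t$, and let $O_i^r$ contain the rest. The weight of a dropped candidate is at most the average weight of those kept. The bundles are disjoint, so the first claim of Lemma 2.5 gives
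$$\sum_if_i(O_i^t)\le V_t\qquad(t<r).\tag{2}$$
On $O_i^r$ we have $x_{ij}^r=1/a$, so the third claim gives $\sum_if_i(O_i^r)\le aW_r$. By subadditivity,
$$\mathrm{OPT}\le a(W_0+2W_1+\dots+2W_r).$$
The right side is $(2r+1)a$ times the expected welfare of Algorithm 1.

For estimation, use $a=\lceil n^{1/(2r)}\rceil$, pad to $a^{2r}$ users, and let $\Delta_t=a^{2(r-t)}$. The last step keeps one candidate of maximum weight. So (2) holds for $t=r-1$ with $O_i^{r-1}\cup O_i^r$ in place of $O_i^{r-1}$. Since $W_t\le\mathrm{OPT}$, we get $\mathrm{OPT}\le\sum_{t<r}V_t\le2ra\cdot\mathrm{OPT}$, and the center knows this sum.

Finally, put $\delta=1/(12r(n+m))$. By Hoeffding's inequality, polynomially many value queries give all reported numbers to within $\delta f_i(S)\le\delta\cdot\mathrm{OPT}$, with probability at least $3/4$. They can be sent as integer multiples of $\delta f_i(S)$. Then (2) holds up to an additive $2m\delta\cdot\mathrm{OPT}$, and the center knows each $V_t$ up to $(n+m)\delta\cdot\mathrm{OPT}$. The total error is at most $\mathrm{OPT}/4$. So the efficiency falls by a factor of at most $16/9$, and $4/3$ times the computed sum is an estimate within a factor $4ra$. ∎

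## 4 Submodular EDSFs with Prescribed Low-Value Sets

### 4.1 Architecture Definition

Fix positive integers $s$ and $a$, and put $D=4^s$ and $\Lambda=D^{2s+5}$. Let $k$ be a positive multiple of $a^s\Lambda^{s^2}$, and define
$$b_t=k\,a^{-t}\Lambda^{-t(t-1)/2}\qquad(t\ge0).$$
This sequence is non-increasing, and $b_0,\dots,b_s$ are integers.

Let $(A_v)_{v\in V}$ be a finite family of subsets of $S$. A *term* is a subset $T\subseteq V$. We write $b_T=b_{|T|}$ and $A_T=\bigcap_{v\in T}A_v$, with $A_\emptyset=S$.

**Theorem 4.1.** *Suppose that*
$$|A_T|\le b_T\quad\text{whenever } s<|T|\le2s.\tag{3}$$
*Then there is a matroid rank function $f$ on $S$ such that:*

1. *$f(A_T)\le b_T$ whenever $|T|\le s$. In particular, $f(A_v)\le k/a$ for all $v$.*
2. *$f(X)=|X|$ for every $X$ that satisfies $|X\cap A_T|\le b_T/2$ for all $|T|\le s$.*

Condition (3) restricts only intersections of more than $s$ sets. For large $s$, this allows random sets whose density is only slightly below $1/a$.

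To define $f$, we give a cost to each family $\mathcal T$ of terms. Put $A(\mathcal T)=\bigcup_{T\in\mathcal T}A_T$. For $z\subseteq V$, let $Y_{\mathcal T}(z)$ be $1$ if $z$ contains a member of $\mathcal T$, and $0$ otherwise. The monomials $e_T(z)=\mathbf 1[T\subseteq z]$ form a basis of the real functions on $2^V$.

**Definition 4.2 (Cost).** Let $L$ be the linear functional with
$$L(e_T)=\begin{cases}b_T,&|T|\le s,\\ |A_T|,&|T|>s.\end{cases}$$
The cost of $\mathcal T$ is $c(\mathcal T)=L(Y_{\mathcal T})$.

Costs are integers, by inclusion–exclusion. Deleting the non-minimal terms of $\mathcal T$ changes neither $c(\mathcal T)$ nor $A(\mathcal T)$.

**Definition 4.3 (Spread and Admissible Families).** A family $\mathcal T$ is *$K$-spread* if its terms have size at most $s$ and
$$\sum_{T\in\mathcal T,\ T\supseteq I}b_T\le K\,b_I\qquad\text{for every }I\subseteq V.$$
It is *admissible* if it is a $2^s$-spread antichain.

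Subfamilies of $K$-spread families are $K$-spread. The empty family is admissible. A single term of size at most $s$ is $1$-spread, and so it is admissible too.

Our function is
$$f(X)=\min_{\mathcal T\text{ admissible}}\Big\{c(\mathcal T)+|X\setminus A(\mathcal T)|\Big\}.\tag{4}$$
We will see that these costs are non-negative. Since the empty family contributes $|X|$, replacing $c(\mathcal T)$ by $c(\mathcal T)\min\{1,|X\cap A(\mathcal T)|\}$ does not change the minimum. Thus $f$ is an EDSF whose components have the two-layer form used by Hosseini et al. Such a minimum is usually not submodular, and the work lies in showing that this one is.

### 4.2 Submodularity of the Architecture

Let $\mathcal T^-$ consist of the terms of $\mathcal T$ of size at most $s$. Put
$$\mathcal T\wedge\mathcal T'=\{T\cup T':T\in\mathcal T,\ T'\in\mathcal T'\}.$$
Then $Y_{\mathcal T\wedge\mathcal T'}=Y_{\mathcal T}Y_{\mathcal T'}$ and $A(\mathcal T\wedge\mathcal T')=A(\mathcal T)\cap A(\mathcal T')$. By linearity,
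$$c(\mathcal T\cup\mathcal T')+c(\mathcal T\wedge\mathcal T')=c(\mathcal T)+c(\mathcal T').\tag{5}$$

We first show that long terms cost exactly the number of items they add.

**Lemma 4.4.** *For every family $\mathcal T$, we have $c(\mathcal T)-c(\mathcal T^-)=|A(\mathcal T)\setminus A(\mathcal T^-)|$.*

*Proof.* The function $h=Y_{\mathcal T}-Y_{\mathcal T^-}$ vanishes on sets of size at most $s$. By Möbius inversion, it is a combination of monomials $e_T$ with $|T|>s$. Put $z_j=\{v:j\in A_v\}$. These monomials satisfy $L(e_T)=\sum_{j\in S}e_T(z_j)$. Hence $L(h)=\sum_jh(z_j)$, which is the claim. ∎

Next, we bound the overlaps in a spread family.

**Lemma 4.5.** *Let $\mathcal T$ be $K$-spread and let $\mathcal T'$ be $K'$-spread.*

1. *If $|J|\le2s$, then $\sum_{T\in\mathcal T}b_{T\cup J}\le DK\,b_J$. If $J$ is incomparable with every term of $\mathcal T$, the bound improves to $DK\,b_J/\Lambda$.*
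2. *The family $(\mathcal T\wedge\mathcal T')^-$ is $D^2KK'$-spread.*

*Proof.* The formula for $b_t$ gives
$$b_{T\cup J}=b_J\,\frac{b_T}{b_{T\cap J}}\,\Lambda^{-|T\setminus J|\cdot|J\setminus T|}.$$
Group the terms by $T\cap J$. There are at most $D$ groups, and in each group the ratios $b_T/b_{T\cap J}$ sum to at most $K$. This proves the first claim. Applying it twice, for $|I|\le s$ we obtain
$$\sum_{T\cup T'\supseteq I}b_{T\cup T'}\le\sum_{T}\sum_{T'}b_{T'\cup(T\cup I)}\le DK'\sum_Tb_{T\cup I}\le D^2KK'\,b_I.\qquad∎$$

The functional $L$ need not be positive. On spread antichains, however, the cost is nearly additive.

**Lemma 4.6.** *If $\mathcal T$ is a $D^3$-spread antichain and $\mathcal T_0\subseteq\mathcal T$, then*
$$\frac12\sum_{T\in\mathcal T\setminus\mathcal T_0}b_T\ \le\ c(\mathcal T)-c(\mathcal T_0)\ \le\sum_{T\in\mathcal T\setminus\mathcal T_0}b_T .$$

*Proof.* We prove the conclusion for all $D^{3+2t}$-spread antichains whose terms have size at least $t$, by downward induction on $t$. For $t=s+1$ the family is empty. The case $t=0$ is the lemma.

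Let $t\le s$. By telescoping, we may assume $\mathcal T_0=\mathcal T\setminus\{T\}$. Put $\mathcal W=\{T\}\wedge\mathcal T_0$. By (5),
$$c(\mathcal T)-c(\mathcal T_0)=b_T-c(\mathcal W).$$
Since $\mathcal T$ is an antichain, the terms of $\mathcal W$ have size between $t+1$ and $2s$. By Lemma 4.5, $\mathcal W^-$ is $D^{3+2(t+1)}$-spread. The induction hypothesis, applied to its minimal terms, gives
$$0\le c(\mathcal W^-)\le\sum_{W\in\mathcal W^-}b_W.$$
Lemma 4.4 and (3) give
$$0\le c(\mathcal W)-c(\mathcal W^-)\le\sum_{W\in\mathcal W\setminus\mathcal W^-}b_W.$$
Adding these and using the first claim of Lemma 4.5 with $J=T$, we get
$$0\le c(\mathcal W)\le\sum_{T'\in\mathcal T_0}b_{T\cup T'}\le\frac{D^{2s+4}}{\Lambda}\,b_T\le\frac{b_T}2.\qquad∎$$

Combining two admissible families may give an inadmissible one. The next lemma repairs this without raising the cost.

**Lemma 4.7.** *For every $D^3$-spread family $\mathcal T$, there is an admissible $\mathcal U$ with $A(\mathcal U)\supseteq A(\mathcal T)$ and $c(\mathcal U)\le c(\mathcal T)$.*

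*Proof.* We may assume that $\mathcal T$ is an antichain. A *cover* is a family of terms of size at most $s$ such that every member of $\mathcal T$ contains one of them. Put $w_U=2^{-|U|}b_U$, and choose a cover $\mathcal U$ of minimum total $w$-weight. It is an antichain, and $A(\mathcal U)\supseteq A(\mathcal T)$.

For $|I|\le s$, replacing all members of $\mathcal U$ that contain $I$ by $I$ gives another cover. Hence
$$\sum_{U\in\mathcal U,\ U\supseteq I}b_U\le2^s\sum_{U\in\mathcal U,\ U\supseteq I}w_U\le2^sw_I\le2^sb_I,$$
so $\mathcal U$ is admissible.

For $U\in\mathcal U\setminus\mathcal T$, let $\mathcal T_U$ consist of the terms of $\mathcal T$ that contain $U$ and no other member of $\mathcal U$. These are disjoint subfamilies of $\mathcal T\setminus\mathcal U$. Replacing $U$ by $\mathcal T_U$ gives a cover, so $w_U\le\sum_{T\in\mathcal T_U}w_T$. Each of these terms strictly contains $U$, and so $b_U\le\frac12\sum_{T\in\mathcal T_U}b_T$. Applying Lemma 4.6 to both families gives
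$$c(\mathcal U)-c(\mathcal U\cap\mathcal T)\le\sum_{U\in\mathcal U\setminus\mathcal T}b_U\le\frac12\sum_{T\in\mathcal T\setminus\mathcal U}b_T\le c(\mathcal T)-c(\mathcal U\cap\mathcal T).\qquad∎$$

*Proof of Theorem 4.1.* Write $\Psi(X,\mathcal T)=c(\mathcal T)+|X\setminus A(\mathcal T)|$. By Lemma 4.6, every admissible family has $c(\mathcal T)\ge\frac12\sum_{T\in\mathcal T}b_T$. Thus the function (4) is integer-valued and monotone, with $0\le f(X)\le|X|$. The family $\{T\}$ proves the first property. If $X$ is as in the second property, then $|X\cap A(\mathcal T)|\le c(\mathcal T)$ for every admissible $\mathcal T$, so $f(X)=|X|$.

For submodularity, let $\mathcal T_1$ and $\mathcal T_2$ attain the minimum at $X_1$ and $X_2$. Put $\mathcal J=\mathcal T_1\cup\mathcal T_2$ and $\mathcal M=\mathcal T_1\wedge\mathcal T_2$. Checking one item at a time shows that, for any sets $B_1,B_2$,
$$|(X_1\cup X_2)\setminus(B_1\cup B_2)|+|(X_1\cap X_2)\setminus(B_1\cap B_2)|\le|X_1\setminus B_1|+|X_2\setminus B_2|.$$
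With $B_i=A(\mathcal T_i)$, this and (5) give
$$\Psi(X_1\cup X_2,\mathcal J)+\Psi(X_1\cap X_2,\mathcal M)\le f(X_1)+f(X_2).$$
By Lemma 4.4, replacing $\mathcal M$ by $\mathcal M^-$ does not increase the left side. The family $\mathcal J$ is $2^{s+1}$-spread, and $\mathcal M^-$ is $D^3$-spread by Lemma 4.5. Lemma 4.7 replaces both by admissible families, again without increasing the left side. Therefore $f(X_1\cup X_2)+f(X_1\cap X_2)\le f(X_1)+f(X_2)$. ∎

## 5 Limits of Social Welfare Maximization

We now prove part 2 of Theorem 3.2. Each user's useful items will lie at the end of one path in a large tree of decoys. Each round will expose only one more level of that path. We treat allocation and estimation together.

### 5.1 The Hard Valuations

We may assume $\varepsilon<1/(2r+1)$, and we take $n$ large in terms of $r$ and $\varepsilon$. Put
$$s=\lceil1/\varepsilon\rceil,\qquad C=2s+4,\qquad q=\lceil n^{1/s}\rceil.$$
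Let $\tau=2r+1$ for allocation and $\tau=2r$ for estimation. Let $a$ be the largest integer with $n':=a^\tau q^r\le n$. Then
$$a\ge\tfrac14\,n^{1/\tau-\varepsilon/2},\qquad \Lambda^{2s^2}\le q\le n.\tag{6}$$
Only $n'$ users are active, and the others have zero valuations.

Since $m\ge n^C$, we can choose a multiple $k$ of $a^s\Lambda^{s^2}$ with $12m/n'\le k\le13m/n'$. Let $\beta\le2^{m/n^C}$ be the message length in bits, and put
$$N=n^6\beta,\qquad G=a^2q,\qquad \varphi=\frac1a+\frac{1-1/a}{G},\qquad\theta=\frac{1-1/a}{G\varphi}\le\frac1{aq}.$$

**Definition 5.1 (Random Tree).** Take the complete $N$-ary tree of depth $r$. Each node $v$ has sets $Q_v\subseteq P_v\subseteq S$, generated from $P_{\rm root}=S$ by the following independent choices.

1. At an internal node, $Q_v$ keeps each item of $P_v$ with probability $\varphi$.
2. For each child $u$ of $v$, the set $P_u$ keeps each item of $Q_v$ with probability $\theta$.
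3. At a leaf, for allocation, $Q_v$ keeps each item of $P_v$ with probability $1/a$. For estimation, $Q_v$ is $P_v$ or $\emptyset$ according to a fair coin.

Let $V$ be the set of non-root nodes, and put $A_v=P_v\setminus Q_v$. The tree is *good* if (3) holds and $|Q_u\cap A_T|\le b_T/2$ for all leaves $u$ and all $|T|\le s$.

**Lemma 5.2.** *A random tree is good with probability at least $1-n^{-2}$.*

*Proof.* Let $|T|=t\le2s$, and put $P_T=\bigcap_{v\in T}P_v\supseteq A_T$. By (6),
$$b_t\ge12\,(m/n')\,a^{-t}/q.$$
Each node of $T$ has its own $\theta$-coin for each item. So $|P_T|$ is binomial with mean at most $m\theta^t$. For $t>s$ this is at most $b_t/12$, because $q^s\ge n'$.

Now let $u$ be a leaf and $t\le s$. If $T$ contains $u$ or an ancestor of $u$, then $Q_u\cap A_T=\emptyset$. Otherwise, bound $|Q_u\cap A_T|$ by $|Q_u\cap P_T|$ for allocation, and by $|P_u\cap P_T|$ for estimation. Since $\varphi\theta\le1/G$, this count is binomial with mean at most $(m/n')\theta^t\le b_t/12$.

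A binomial variable $B$ satisfies $\Pr[B\ge x]\le2^{-x}$ for $x\ge6\,\mathbb EB$, by Chernoff's bound. Hence each condition fails with probability at most $2^{-b_{2s}/2}$, where
$$b_{2s}/2\ge m/n^{2s+2}=n^2\cdot m/n^C.$$
There are at most $2(2N^r)^{2s}$ conditions, and the logarithm of this number is $O_{r,s}(m/n^C+\log n)$. A union bound finishes the proof. ∎

A good tree defines the valuation $X\mapsto f(X\cap Q_{\rm root})$, where $f$ is given by (4). Any other tree defines the zero valuation. In both cases we obtain a matroid rank function.

We next correlate the trees of the users. Each item $j$ gets independent digits $d_1(j),\dots,d_r(j)\in\{*\}\cup[G]$. A digit equals $*$ with probability $1/a$ and is otherwise uniform in $[G]$. Each active user $i$ has an address $(i_1,\dots,i_r)\in[G]^r$. Define
$$P_t^i=\{j:d_1(j)=i_1,\dots,d_t(j)=i_t\}\qquad(0\le t\le r),$$
$$Q_t^i=\{j\in P_t^i:d_{t+1}(j)\in\{*,i_{t+1}\}\}\qquad(0\le t<r).$$
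The last set depends on the problem.

- **Allocation.** Each address has $a$ users, distinguished by $i_{r+1}\in[a]$. Each item gets one more independent uniform digit $d_{r+1}(j)\in[a]$, and $Q_r^i=\{j\in P_r^i:d_{r+1}(j)=i_{r+1}\}$.
- **Estimation.** Each address has one user. A single fair coin sets either $Q_r^i=P_r^i$ for all $i$ (heads) or $Q_r^i=\emptyset$ for all $i$ (tails).

The chain $(P_t^i,Q_t^i)_{t\le r}$ has the law of one root-to-leaf path in Definition 5.1. Independently for each user, we plant this chain on a uniformly random path and generate the other nodes as in that definition. Each user's tree is then a random tree, and it defines that user's valuation $f_i$.

Let $J$ be the set of items with at least one digit $*$. Then $\mathbb E|J|\le rm/a$.

**Lemma 5.3.** *Every allocation satisfies*
$$\sum_if_i(X_i)\le\frac{13rm}a+|J|+\sum_i|X_i\cap Q_r^i|.$$
*If all trees are good, and the coin shows heads in the estimation case, then $\mathrm{OPT}\ge m-|J|$.*

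*Proof.* Items outside $Q_0^i$ are worthless to user $i$. Since $Q_t^i\setminus P_{t+1}^i\subseteq J$, every other item lies in $J$, in $Q_r^i$, or in one of the $r$ sets $P_t^i\setminus Q_t^i$ with $t\ge1$. Each of these $r$ sets has value at most $k/a$. Subadditivity and $n'k\le13m$ give the first claim.

Under the hypotheses of the second claim, the sets $Q_r^i$ partition $S\setminus J$. Theorem 4.1 gives $f_i(Q_r^i)=|Q_r^i|$. ∎

### 5.2 Eliminating the Rounds

Let $H$ consist of all the digits and, for estimation, the coin. Let $H_t$ consist of the first $t$ digits of every item. Let $\Gamma_t^i$ be the subtree of user $i$, with its sets, rooted at the planted node of depth $t$.

A *stage-$t$ protocol* has $r-t$ rounds of $\beta$-bit messages. Everyone knows $H_t$ and an independent shared random string, and user $i$ also knows $\Gamma_t^i$. All random choices are read from the shared string. Since a tree determines its valuation, every protocol of Definition 3.1 gives a stage-$0$ protocol.

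**Lemma 5.4.** *For $t<r$, every stage-$t$ protocol can be replaced by a stage-$(t+1)$ protocol so that the joint law of $H$ and the output changes by at most $n^{-2}$ in total variation.*

*Proof.* Let $Z_i$ consist of $H_t$, the shared string and $Q_t^i$. Let $B_1,\dots,B_N$ be the child subtrees of $\Gamma_t^i$, and let $\ell$ be the planted index, so that $B_\ell=\Gamma_{t+1}^i$.

Given $Z_i$, each item of $Q_t^i$ belongs to $P_{t+1}^i$ independently with probability $\theta$. The later digits and the coin are independent of $Z_i$. So the planted child has the same conditional law as a decoy. Thus, given $Z_i$, the subtrees $B_1,\dots,B_N$ are independent and identically distributed, and $\ell$ is uniform and independent of them.

The first message $M_i$ of user $i$ is a function of $Z_i,B_1,\dots,B_N$. In terms of mutual information,
$$I(M_i;B_\ell\mid Z_i)\le I(M_i;B_\ell\mid Z_i,\ell)=\frac1N\sum_{l=1}^NI(M_i;B_l\mid Z_i)\le\frac\beta N=n^{-6}.$$
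The first inequality holds because $\ell$ and $B_\ell$ are independent given $Z_i$. The second uses the conditional independence of the subtrees. By Pinsker's and Jensen's inequalities,
$$\mathbb E\ d_{\rm TV}\Big(\mathrm{Law}(M_i\mid Z_i,\Gamma_{t+1}^i),\ \mathrm{Law}(M_i\mid Z_i)\Big)\le n^{-3}.\tag{7}$$

Now condition on $H$, the shared string and all the subtrees $\Gamma_{t+1}^i$. The trees $\Gamma_t^i$ are then independent, and the law of the $i$-th depends only on $(Z_i,\Gamma_{t+1}^i)$. The original experiment can therefore be completed in three steps.

1. Independently draw each $M_i$ from $\mathrm{Law}(M_i\mid Z_i,\Gamma_{t+1}^i)$.
2. Independently draw each $\Gamma_t^i$ from $\mathrm{Law}(\Gamma_t^i\mid Z_i,\Gamma_{t+1}^i,M_i)$.
3. Run the remaining $r-t-1$ rounds.

The new protocol instead draws $M_i$ from $\mathrm{Law}(M_i\mid Z_i)$ in step 1, using fresh shared randomness. This needs no communication, because $H_{t+1}$ determines every $Q_t^i$. User $i$ performs step 2 alone, choosing arbitrarily if the conditioning event has probability zero. Only step 1 has changed, so summing (7) over the users proves the lemma. ∎

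*Proof of Theorem 3.2, part 2.* Apply Lemma 5.4 $r$ times. Up to total variation $r/n^2$, the output is a function of $H_r$ and independent randomness.

For allocation, such an output is independent of the last digits. An item given to user $i$ then lies in $Q_r^i$ with probability at most $1/a$. The quantity $\sum_i|X_i\cap Q_r^i|$ is a function of $H$ and the output, with values in $[0,m]$. In the original protocol its expectation is therefore at most $m/a+rm/n^2$. By Lemma 5.3, the expected welfare is at most $16rm/a$. By Lemmas 5.2 and 5.3,
$$\mathbb E\,\mathrm{OPT}\ge m\,(1-r/a-1/n)\ge m/2.$$
The efficiency is thus at most $32r/a$. By (6), this is less than $n^{-1/(2r+1)+\varepsilon}$.

For estimation, with probability at least $0.98$ all trees are good and $|J|\le100rm/a$. In that event, $\mathrm{OPT}\ge m/2$ on heads and $\mathrm{OPT}\le113rm/a$ on tails. An estimate within a factor smaller than $a/(226r)$ would identify the coin with probability at least $2/3-0.02$. The coin is independent of $H_r$, so this probability is at most $1/2+r/n^2$, a contradiction. By (6), $a/(226r)>n^{1/(2r)-\varepsilon}$. ∎

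## 6 Discussion

The case $r=1$ answers the two questions of the introduction. For a fixed large number of users, reaching efficiency $n^{-1/3+\varepsilon}$ requires networks described by $2^{\Omega(m)}$ bits. The exponential size of the universal EDSF is therefore needed in the worst case, even when the goal is only to allocate well. This is consistent with the good results of Hosseini et al. on random coverage functions, which have short descriptions.

The theorem also separates gradient ascent on learned networks from continuous greedy. Continuous greedy repeatedly evaluates gradients of the true valuations at points that depend on all users. Networks of subexponential size, fitted to each user in advance, cannot replace these evaluations. With a fixed number of rounds, such networks achieve no better exponent than one gradient per round.

The result has three limitations.

1. The two bounds differ by a factor $n^{\varepsilon}$, and $r$ is fixed as $n$ grows.
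2. The exponent is optimal in the number of users. Taking $m=n^C$ gives a lower bound polynomial in $m$, but we do not claim that its exponent is optimal.
3. Algorithm 1 assumes truthful reports. The lower bound holds even for fully cooperative users.

## 7 Conclusions

With $n$ submodular users and $r$ rounds, the optimal exponent is $1/(2r+1)$ for allocating items and $1/(2r)$ for estimating welfare. Both are attained by an algorithm that uses only gradients of the multilinear extension. Both are already forced by matroid rank functions. The lower bound rests on Theorem 4.1, which gives a general way to choose the components of an EDSF so that their minimum remains submodular.

## Broader Impact

This work is theoretical. It shows that allocation systems based on separately learned preferences need further interaction, or assumptions beyond submodularity, to guarantee constant efficiency.
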